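# A Short Analysis of Zeroth-Order Variance Reduced Algorithms for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Wang, Zhou and Liang (2019) proved that ZO-SVRG-Coord-Rand reaches an $\epsilon$-stationary point of a smooth nonconvex finite sum within $\mathcal O(\min\{dn^{2/3}\epsilon^{-1},d\epsilon^{-5/3}\})$ function queries, using either mini-batches or single samples. Their proof rests on a Lyapunov function whose weights solve a backward recursion with a free parameter. The shorter SVRG arguments known to us either need large mini-batches or change the algorithm. We prove their main theorem, with its stated constants and over its whole parameter range, without a Lyapunov function or an auxiliary parameter. The key step is a triangle inequality for the root-mean-square distance to the snapshot, in which the objective does not appear. We also recover their convergence theorems for ZO-SVRG-Coord and ZO-SPIDER-Coord in a few lines each.

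## 1 Introduction

In black-box attacks, policy search and similar tasks, an optimizer can evaluate the loss but cannot differentiate it. A standard model is the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are smooth, possibly nonconvex, and accessible only through their values. The cost of a method is the number of values it queries to produce a point $x^\zeta$ with $\mathbb E\|\nabla f(x^\zeta)\|^2\le\epsilon$. This cost is $\mathcal O(dn/\epsilon)$ for ZO-GD (Nesterov & Spokoiny, 2011) and $\mathcal O(d/\epsilon^2)$ for ZO-SGD (Ghadimi & Lan, 2013).

Ji et al. (2019) improved on both with ZO-SVRG-Coord-Rand, a variant of SVRG (Johnson & Zhang, 2013). Their main result, Theorem 1 with its Corollaries 1 and 2, covers every inner batch size. Table 1 lists the available routes to a result of this kind.

**Table 1.** Comparison of analyses of nonconvex SVRG.

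| Analysis | Epochs | Rate $n^{2/3}/\epsilon$ with single samples | Main device |
|---|---|---|---|
| Reddi et al. (2016); Ji et al. (2019) | fixed length | yes | Lyapunov function with recursive weights and a tuned parameter |
| Allen-Zhu & Hazan (2016) | averaged snapshot | yes | sub-epochs and mirror descent |
| Lei et al. (2017); Li & Richtárik (2020) | random length | yes | memoryless snapshot updates |
| Li & Li (2022) | fixed length | no | noise treated as a worst-case error |
| **This paper** | fixed length | yes | triangle inequality in mean square |

The comparison raises two questions.

- **Q1.** Can the theorem of Ji et al., including the single-sample case, be proved without a Lyapunov function and without modifying the algorithm?
- **Q2.** Can one argument serve both of their SVRG-based algorithms, for which they carry out two separate Lyapunov computations?

### 1.1 Summary of Contributions

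For Q1, we show that the summed second moments of the search directions exceed those of their conditional means by at most an explicit factor, up to a finite-difference error (Lemma 2). The reason is that the noise in a step is orthogonal to the displacement accumulated so far. The noise therefore only rescales the root-mean-square displacement, while the conditional mean enters through the triangle inequality. Inserting this estimate into the usual descent inequality finishes the proof.

The Lyapunov weights, their recursion and the parameter $g$ of the original proof all disappear. The bias of the estimator, which that proof carries through both the descent estimate and the distance estimate, now enters once. The resulting bound holds under a weaker stepsize condition and implies the original bound with its exact constants (Theorem 1).

For Q2, Lemma 2 applies unchanged to ZO-SVRG-Coord (Theorem 2). For completeness we also derive the ZO-SPIDER-Coord theorem (Theorem 3), by combining the same estimator bounds with the standard SARAH argument. We do not treat the PL, composite and convex extensions of Ji et al.

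### 1.2 Related Work

**Zeroth-order nonconvex optimization.** Liu et al. (2018) introduced ZO-SVRG-Coord. The other two algorithms and all the rates below are due to Ji et al. (2019). So is the idea of estimating the difference of two random estimators that share a direction (their Lemma 5), which we reprove inside Lemma 1. The smoothing identity in Lemma 3 appears in Flaxman et al. (2005). Later work studies other estimators, based on structured directions (Rando et al., 2025) or incremental updates (Zhang & Tang, 2026).

**Stochastic first-order algorithms.** The closest analyses are those of Reddi et al. (2016) and Allen-Zhu & Hazan (2016). Both bound the variance by the distance to the snapshot. We share the one-step expansion of that distance with the former, and the plan of summing the variance over an epoch with the latter. Our descent inequality is the conditional form of the one used for SARAH (Nguyen et al., 2017) and PAGE (Li et al., 2021). Forward estimates of a displacement that separate mean from variance also occur as drift lemmas in federated learning (Karimireddy et al., 2020). Our contribution is the parameter-free estimate (6) and the observation that it replaces the whole Lyapunov argument without loss.

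**Notations.** A function is $L$-smooth if its gradient is $L$-Lipschitz. For a batch $\mathcal S$, $f_{\mathcal S}$ is the average of the $f_i$ over $\mathcal S$. We write $B=|\mathcal S_1|$ and $b=|\mathcal S_2|$ for the outer and inner batch sizes, and $q$ for the epoch length. Given an iteration $k$, $s=q\lfloor k/q\rfloor$ is the first iteration of its epoch. Rates in $\mathcal O(\cdot)$ treat $L,\Delta,\sigma$ of Assumption 1 as constants and assume $0<\epsilon\le1$.

## 2 SVRG-based Zeroth-order Algorithms

### 2.1 ZO-SVRG-Coord-Rand Algorithm

For $\delta,\beta>0$, the coordinate vectors $e_i$ and a unit vector $u$, define

$$\hat\nabla_{\rm coord}h(x)=\sum_{i=1}^d\frac{h(x+\delta e_i)-h(x-\delta e_i)}{2\delta}e_i,\qquad \hat\nabla_{\rm rand}h(x;u)=\frac{d\,(h(x+\beta u)-h(x))}{\beta}u.$$

**Algorithm 1** (Ji et al., 2019). Given $x^0$, $\eta>0$ and $K\ge1$, do the following for $k=0,\dots,K$.

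1. If $k=s$, draw a batch $\mathcal S_1$ of $B$ indices uniformly without replacement, and set $v^k=\hat\nabla_{\rm coord}f_{\mathcal S_1}(x^k)$.
2. Otherwise draw, all independently, uniform indices $\mathcal S_2=(a_1,\dots,a_b)$ and uniform unit vectors $u_1,\dots,u_b$, and set
$$v^k=v^s+\frac1b\sum_{j=1}^b\Big(\hat\nabla_{\rm rand}f_{a_j}(x^k;u_j)-\hat\nabla_{\rm rand}f_{a_j}(x^s;u_j)\Big).\tag{2}$$
3. Set $x^{k+1}=x^k-\eta v^k$.

Return $x^\zeta$, where $\zeta$ is independent and uniform on $\{0,\dots,K\}$.

Ji et al. take $K$ to be a multiple of $q$. We do not need this restriction.

### 2.2 Complexity and Convergence Analysis

**Assumption 1.** Each $f_i$ is $L$-smooth, and $\Delta:=f(x^0)-\inf f<\infty$. If $B<n$, then also $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Put $\sigma_B^2=\sigma^2/B$ if $B<n$, and $\sigma=\sigma_B=0$ if $B=n$. Let $f_\beta(x)=\mathbb E f(x+\beta y)$ with $y$ uniform in the unit ball, and let $\Delta_\beta=f_\beta(x^0)-\inf f_\beta$.

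Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$ and the batch $\mathcal S_1$ of the current epoch. Set $m^k=\mathbb E[v^k\mid\mathcal F_k]$. We use only two properties of the estimator, a bound on its bias and a bound on its variance:

$$\mathbb E\|m^k-\nabla F(x^k)\|^2\le\mu,\tag{3}$$

$$\mathbb E\|v^k-m^k\|^2\le\ell\,\mathbb E\|x^k-x^s\|^2+\nu.\tag{4}$$

**Lemma 1.** *Under Assumption 1, Algorithm 1 satisfies (3) and (4) for all $k\le K$, with*

$$F=f_\beta,\quad \mu=3\sigma_B^2+\tfrac34L^2d\delta^2+\tfrac34L^2d^2\beta^2,\quad \ell=\frac{2dL^2}{b},\quad \nu=\frac{2L^2d^2\beta^2}{b}.$$

The next lemma replaces the Lyapunov argument. Define

$$r=\ell\eta^2,\qquad A=1+r\sum_{j=1}^{q-1}j(1+r)^{j-1},\qquad \kappa=L\eta A.\tag{5}$$

**Lemma 2.** *Consider any square-integrable iteration $x^{k+1}=x^k-\eta v^k$ from a fixed $x^0$, with $(x^k)$ adapted to a filtration $(\mathcal F_k)$ and $m^k=\mathbb E[v^k\mid\mathcal F_k]$. If (4) holds for all $k\le K$ with $\ell,\nu\ge0$, then*

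$$\sum_{k=0}^K\mathbb E\|v^k\|^2\le A\sum_{k=0}^K\big(\mathbb E\|m^k\|^2+\nu\big).\tag{6}$$

*If moreover $\kappa\le1$, and (3) holds for all $k\le K$ with an $L$-smooth $F$ that is bounded below, then*

$$\mathbb E\|\nabla F(x^\zeta)\|^2\le\frac{2(F(x^0)-\inf F)}{\eta(K+1)}+\mu+\kappa\nu.\tag{7}$$

The two lemmas give the main theorem. Part (b) is Theorem 1 of Ji et al. (2019), with its implicit requirement $\lambda>0$ written out.

**Theorem 1.** *Run Algorithm 1 under Assumption 1, and define $\kappa$ by (5) with $r=2dL^2\eta^2/b$.*

*(a) If $\kappa\le1$, then*

$$\mathbb E\|\nabla f(x^\zeta)\|^2\le\frac{4\Delta_\beta}{\eta(K+1)}+6\sigma_B^2+\frac32L^2d\delta^2+\Big(2+\frac{4\kappa}{b}\Big)L^2d^2\beta^2.\tag{8}$$

*(b) For any $g>0$, put*

$$c=\frac{9dL^3\eta^2}{b}\cdot\frac{(1+\eta g+12\eta^2dL^2/b)^q-1}{\eta g+12\eta^2dL^2/b},\qquad \lambda=\frac\eta4-\frac{4c\eta}{g}-\frac{3L\eta^2}{2},$$

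$$\chi=L^2d^2\beta^2+\frac{9\cdot\mathbf 1_{B<n}}{B}(2L^2d\delta^2+\sigma^2)+3L^2d\delta^2,\qquad \rho=\Big(6\eta^2L+\frac{c\eta}{g}\Big)L^2d^2\beta^2,$$

$$\tau=\Big(\frac\eta2+\frac{2c\eta}{g}+4c\eta^2+3L\eta^2\Big)\chi+\rho.$$

*If $\lambda>0$, then $\kappa\le1$, and (8) implies*

$$\mathbb E\|\nabla f(x^\zeta)\|^2\le\frac{\Delta_\beta}{\lambda(K+1)}+\frac\tau\lambda.\tag{9}$$

The constants in (b) serve only to match the original statement. All applications use (a), whose hypothesis is easy to check. If $rq\le\frac12$, then $(1+r)^q\le\sqrt e<2$, and hence

$$\kappa\le L\eta\,(1+rq^2).\tag{10}$$

For example, $b=dq^2$ admits $\eta=1/(2L)$, whereas $\lambda>0$ forces $\eta<1/(6L)$.

The two corollaries use the parameters of Ji et al. Write $C=80L\Delta+6\sigma^2+48$.

**Corollary 1 (mini-batch).** *Choose*

$$\eta=\frac1{20L},\quad B=\min\{n,K\},\quad q=\lceil B^{1/3}\rceil,\quad b=dq^2,\quad \beta=\frac1{Ld\sqrt K},\quad \delta=\frac1{L\sqrt{dK}}.$$

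*Then $\mathbb E\|\nabla f(x^\zeta)\|^2\le C/K$, and accuracy $\epsilon$ costs $\mathcal O(\min\{dn^{2/3}\epsilon^{-1},d\epsilon^{-5/3}\})$ queries.*

**Corollary 2 (single-sample).** *Choose $b=1$ and*

$$B=\min\{n,\lceil(K/d)^{3/5}\rceil\},\quad q=Bd,\quad \eta=\frac1{20Ld^{1/3}q^{2/3}},\quad \beta=\frac{B^{1/3}}{L\sqrt{dK}},\quad \delta=\frac{B^{1/3}}{L\sqrt K}.$$

*Then $\mathbb E\|\nabla f(x^\zeta)\|^2\le CdB^{2/3}/K$, and accuracy $\epsilon$ costs $\mathcal O(\min\{dn^{2/3}\epsilon^{-1},d\epsilon^{-5/3}\})$ queries.*

Corollary 2 shows why noise must be separated from bias. An argument that treats $v^k-\nabla f(x^k)$ as a worst-case error needs $rq^2=\mathcal O(1)$, whereas here $rq^2=dB^{2/3}/200$. In (10) this quantity is multiplied by $L\eta$, which brings it down to $1/4000$.

### 2.3 Analysis for ZO-SVRG-Coord

ZO-SVRG-Coord is Algorithm 1 with (2) replaced by

$$v^k=v^s+\hat\nabla_{\rm coord}f_{\mathcal S_2}(x^k)-\hat\nabla_{\rm coord}f_{\mathcal S_2}(x^s).$$

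Lemma 2, now with $F=f$, gives Theorem 2 of Ji et al.

**Theorem 2.** *Under Assumption 1, choose $\eta=1/(15L)$ and $b=q^2$, with $B,q,\delta$ as in Corollary 1. Then ZO-SVRG-Coord satisfies*

$$\mathbb E\|\nabla f(x^\zeta)\|^2\le(30L\Delta+2\sigma^2+7)/K,$$

*and accuracy $\epsilon$ costs $\mathcal O(\min\{dn^{2/3}\epsilon^{-1},d\epsilon^{-5/3}\})$ queries.*

## 3 ZO-SPIDER-Coord Algorithm

ZO-SPIDER-Coord follows SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018) in replacing (2) by the recursion

$$v^k=v^{k-1}+\hat\nabla_{\rm coord}f_{\mathcal S_2}(x^k)-\hat\nabla_{\rm coord}f_{\mathcal S_2}(x^{k-1}).$$

The bound (12) below is Theorem 3 of Ji et al.

**Theorem 3.** *Under Assumption 1, if $L\eta+4qL^2\eta^2/b\le1$, then ZO-SPIDER-Coord satisfies*

$$\mathbb E\|\nabla f(x^\zeta)\|^2\le\frac{2\Delta}{\eta(K+1)}+4\sigma_B^2+\Big(9+\frac{4q}{b}\Big)L^2d\delta^2.\tag{11}$$

*In particular, put*

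$$\phi=\frac\eta2-\frac{L\eta^2}2-\frac{3qL^2\eta^3}{b},\qquad \theta=\frac{3qL^2d\delta^2}{b}+\frac{3\cdot\mathbf 1_{B<n}}{B}(2L^2d\delta^2+\sigma^2).$$

*If $\phi>0$, then*

$$\mathbb E\|\nabla f(x^\zeta)\|^2\le3L^2d\delta^2+3\theta+\Big(\frac{9q\eta^2L^2}{\phi b}+\frac3\phi\Big)\Big(\frac\Delta K+\eta(\theta+L^2d\delta^2)\Big).\tag{12}$$

Write $C'=8L\Delta+4\sigma^2+13$.

**Corollary 3 (mini-batch and single-sample).** *With either choice below, accuracy $\epsilon$ costs $\mathcal O(\min\{dn^{1/2}\epsilon^{-1},d\epsilon^{-3/2}\})$ queries.*

*(a) If $B=\min\{n,K\}$, $b=q=\lceil\sqrt B\rceil$, $\eta=1/(4L)$ and $\delta=1/(L\sqrt{dK})$, then $\mathbb E\|\nabla f(x^\zeta)\|^2\le C'/K$.*

*(b) If $b=1$, $q=B=\min\{n,\lceil K^{2/3}\rceil\}$, $\eta=1/(4L\sqrt q)$ and $\delta=1/(L\sqrt{qdK})$, then $\mathbb E\|\nabla f(x^\zeta)\|^2\le C'\sqrt B/K$.*

## 4 Conclusion

In nonconvex SVRG, the distance to the snapshot can be estimated on its own, before the objective is considered. The convergence proof then consists of one scalar recursion and one descent inequality. This gives the main theorem of Ji et al. (2019) for all batch sizes, with smaller constants and a wider range of stepsizes.

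# Technical Proofs

In all three algorithms, each iterate is a continuous function of samples from a compact set. All expectations below are therefore finite.

## A Proofs for ZO-SVRG-Coord-Rand

### A.1 Auxiliary Lemma

**Lemma 3.** *Let Assumption 1 hold, let $h$ be $L$-smooth, and fix $x\in\mathbb R^d$.*

*(i) $\|\hat\nabla_{\rm coord}h(x)-\nabla h(x)\|\le L\sqrt d\,\delta/2$, and $\|\hat\nabla_{\rm rand}h(x;u)-d\langle\nabla h(x),u\rangle u\|\le Ld\beta/2$ for every unit vector $u$.*

*(ii) $\mathbb E\|\nabla f_{\mathcal S_1}(x)-\nabla f(x)\|^2\le\sigma_B^2$.*

*(iii) The function $f_\beta$ is $L$-smooth, $\|\nabla f_\beta(x)-\nabla f(x)\|\le Ld\beta/2$, and $\Delta_\beta\le\Delta+L\beta^2/2$. For a uniform unit vector $u$, $\mathbb E\hat\nabla_{\rm rand}f(x;u)=\nabla f_\beta(x)$.*

*Proof.* (i) Take $z=\pm\delta e_i$ and $z=\beta u$ in the Taylor bound

$$|h(x+z)-h(x)-\langle\nabla h(x),z\rangle|\le\tfrac L2\|z\|^2.\tag{13}$$

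(ii) The case $B=n$ is trivial. Otherwise let $z_i=\nabla f_i(x)-\nabla f(x)$. These vectors sum to zero, so two distinct draws have expected inner product $-\sum_i\|z_i\|^2/(n(n-1))\le0$. Expanding the square and dropping the cross terms leaves at most $\sigma^2/B$.

(iii) The first two claims follow from $\nabla f_\beta(x)=\mathbb E\nabla f(x+\beta y)$ and $\mathbb E\|y\|=d/(d+1)\le d/2$. For the third, $\inf f_\beta\ge\inf f$, and (13) with $\mathbb Ey=0$ gives $f_\beta\le f+L\beta^2/2$. Finally, the area of the unit sphere is $d$ times the volume of the ball, so the divergence theorem gives $\mathbb E\nabla f(x+\beta y)=\frac d\beta\mathbb E[f(x+\beta u)u]$. Since $\mathbb Eu=0$, the last claim follows. ∎

### A.2 Proof of Lemma 1

By Lemma 3(iii), $m^k=v^s+\nabla f_\beta(x^k)-\nabla f_\beta(x^s)$, which also holds when $k=s$. Hence

$$m^k-\nabla f_\beta(x^k)=\big[v^s-\nabla f_{\mathcal S_1}(x^s)\big]+\big[\nabla f_{\mathcal S_1}(x^s)-\nabla f(x^s)\big]+\big[\nabla f(x^s)-\nabla f_\beta(x^s)\big].$$

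The batch $\mathcal S_1$ is independent of $x^s$. By Lemma 3, the brackets have second moments at most $L^2d\delta^2/4$, $\sigma_B^2$ and $L^2d^2\beta^2/4$. Three times their sum is $\mu$, which proves (3).

For $k=s$, the left side of (4) vanishes. For $k>s$, the summands in (2) are i.i.d. given $\mathcal F_k$. By Lemma 3(i), each lies within $Ld\beta$ of $d\langle z,u_j\rangle u_j$, where $z=\nabla f_{a_j}(x^k)-\nabla f_{a_j}(x^s)$. By symmetry $\mathbb E[u_ju_j^\top]=I/d$, so

$$\mathbb E_{u_j}\|d\langle z,u_j\rangle u_j\|^2=d\|z\|^2\le dL^2\|x^k-x^s\|^2.$$

Each summand thus has conditional second moment at most $2dL^2\|x^k-x^s\|^2+2L^2d^2\beta^2$. The conditional variance of their average is at most $1/b$ times this, which proves (4). ∎

### A.3 Proof of Lemma 2

Fix an epoch, truncated at $K$ if necessary. For $k$ in this epoch put

$$D_k=\big(\mathbb E\|x^k-x^s\|^2\big)^{1/2},\qquad w_k=\big(\mathbb E\|m^k\|^2+\nu\big)^{1/2}.$$

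Since $\mathbb E\|v^k\|^2=\mathbb E\|m^k\|^2+\mathbb E\|v^k-m^k\|^2$, hypothesis (4) reads

$$\mathbb E\|v^k\|^2\le w_k^2+\ell D_k^2.\tag{14}$$

If $k+1$ is in the same epoch, then conditioning on $\mathcal F_k$, Cauchy–Schwarz and (14) give

$$\begin{aligned}
D_{k+1}^2&=D_k^2-2\eta\,\mathbb E\langle x^k-x^s,m^k\rangle+\eta^2\mathbb E\|v^k\|^2\\
&\le(1+r)D_k^2+2\eta D_kw_k+\eta^2w_k^2\\
&\le\big(\sqrt{1+r}\,D_k+\eta w_k\big)^2.
\end{aligned}$$

Take square roots and iterate from $D_s=0$ to obtain

$$D_{s+j}\le\eta(1+r)^{(j-1)/2}(w_s+\dots+w_{s+j-1}).$$

Let $W$ be the sum of $w_k^2$ over the epoch. By Cauchy–Schwarz, $\ell D_{s+j}^2\le rj(1+r)^{j-1}W$. The sum of (14) over the epoch is therefore at most $AW$, and adding the epochs proves (6).

For (7), apply (13) to $F$ and condition on $\mathcal F_k$:

$$\mathbb EF(x^{k+1})\le\mathbb EF(x^k)-\eta\,\mathbb E\langle\nabla F(x^k),m^k\rangle+\tfrac{L\eta^2}{2}\mathbb E\|v^k\|^2.$$

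Use $2\langle z,z'\rangle=\|z\|^2+\|z'\|^2-\|z-z'\|^2$ and sum over $k$:

$$\sum_{k=0}^K\mathbb E\|\nabla F(x^k)\|^2\le\frac{2(F(x^0)-\inf F)}{\eta}+\sum_{k=0}^K\mathbb E\Big[\|m^k-\nabla F(x^k)\|^2+L\eta\|v^k\|^2-\|m^k\|^2\Big].\tag{15}$$

By (3), (6) and $\kappa=L\eta A\le1$, the last sum is at most $(K+1)(\mu+\kappa\nu)$. Dividing by $K+1$ gives (7). ∎

### A.4 Proof of Theorem 1

(a) Lemma 3(iii) gives $\|\nabla f\|^2\le2\|\nabla f_\beta\|^2+L^2d^2\beta^2/2$. Insert (7), with the constants of Lemma 1, to get (8).

(b) It remains to compare constants. Write $c$ as a geometric sum and keep only the terms linear in $\eta g$:

$$c=\tfrac92Lr\sum_{j=0}^{q-1}(1+6r+\eta g)^j\ \ge\ Lr\,\eta g\sum_{j=1}^{q-1}j(1+r)^{j-1}=g(\kappa-L\eta).$$

Thus $\kappa\le L\eta+c/g$. The condition $\lambda>0$ says that $6L\eta+16c/g<1$, so $\kappa<1$ and (a) applies. The same bound on $\kappa$ gives $\kappa L^2d^2\beta^2\le\rho/\eta$. The right side of (8) is therefore at most

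$$\frac{4\Delta_\beta}{\eta(K+1)}+2\chi+\frac{4\rho}{\eta}\le\frac4\eta\Big(\frac{\Delta_\beta}{K+1}+\tau\Big).$$

Since $4/\eta\le1/\lambda$, this proves (9). ∎

### A.5 Proof of Corollaries 1 and 2

In Corollary 1, $L\eta=1/20$ and $rq^2=1/200$. In Corollary 2, $L\eta=1/(20dB^{2/3})$ and $rq=1/(200B^{1/3})$. In both cases (10) applies and gives $\kappa\le\frac1{20}+\frac1{4000}<1$.

Let $R=1/(20L\eta K)$, which equals $1/K$ and $dB^{2/3}/K$ respectively. Both parameter choices satisfy

$$L^2d^2\beta^2=L^2d\delta^2=R,\qquad L\beta\le1,\qquad \sigma_B^2\le\sigma^2R.$$

The second relation uses $B\le K$. The third holds because $B<n$ forces $B=K$ in Corollary 1 and $B^{5/3}\ge K/d$ in Corollary 2. Lemma 3(iii) now gives $L\Delta_\beta\le L\Delta+\frac12$, so the right side of (8) is at most $CR$.

Algorithm 1 makes at most $2dB(K/q+1)+4bK$ queries. In Corollary 1 this is $\mathcal O(dKB^{2/3})$, and $K=\lceil C/\epsilon\rceil$ gives the claim. In Corollary 2 take $K=dT$, where

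$$T=\big\lceil\min\{Cn^{2/3}/\epsilon,\ (2C/\epsilon)^{5/3}\}\big\rceil.$$

Then $R=B^{2/3}/T\le\min\{n^{2/3}/T,\,2T^{-3/5}\}\le\epsilon/C$. Since $B\le T$, the number of queries is at most $8dT$. ∎

## B Proof for ZO-SVRG-Coord

We prove Theorem 2. In this section and the next, $\hat\nabla$ means $\hat\nabla_{\rm coord}$. Put

$$p^k=v^s+\hat\nabla f(x^k)-\hat\nabla f(x^s).$$

The vector $p^k-\nabla f(x^k)$ differs from $\nabla f_{\mathcal S_1}(x^s)-\nabla f(x^s)$ by three finite-difference errors. Lemma 3(i) and (ii) therefore give

$$\mathbb E\|p^k-\nabla f(x^k)\|^2\le2\sigma_B^2+\tfrac92L^2d\delta^2.\tag{16}$$

Lemma 3(i) also gives, for all $i,x,x'$,

$$\|\hat\nabla f_i(x)-\hat\nabla f_i(x')\|^2\le2L^2\|x-x'\|^2+2L^2d\delta^2.\tag{17}$$

For ZO-SVRG-Coord we have $m^k=p^k$, so (16) is (3) with $F=f$. Averaging $b$ conditionally independent terms, each bounded by (17), gives (4) with $\ell=2L^2/b$ and $\nu=2L^2d\delta^2/b$.

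The chosen parameters have $rq^2=2/225$, so $\kappa<1$ by (10). Since $L^2d\delta^2=1/K$ and $\sigma_B^2\le\sigma^2/K$, inequality (7) gives the stated bound. The number of queries is at most $2dB(K/q+1)+4dbK=\mathcal O(dKB^{2/3})$, and $K=\mathcal O(1/\epsilon)$ suffices. ∎

## C Proofs for ZO-SPIDER-Coord

### C.1 Proof of Theorem 3

Define $p^k$ as above. Inequality (16) still holds, since it does not depend on the inner update. Now

$$v^k-p^k=\sum_{t=s}^{k-1}\Big[v^{t+1}-v^t-\big(\hat\nabla f(x^{t+1})-\hat\nabla f(x^t)\big)\Big].$$

The summands are martingale differences and hence orthogonal. By (17), the one indexed by $t$ has second moment at most $2L^2(\eta^2\mathbb E\|v^t\|^2+d\delta^2)/b$. Together with (16), this gives

$$\mathbb E\|v^k-\nabla f(x^k)\|^2\le4\sigma_B^2+\Big(9+\frac{4q}b\Big)L^2d\delta^2+\frac{4L^2\eta^2}{b}\sum_{t=s}^{k-1}\mathbb E\|v^t\|^2.$$

If we skip the conditioning in the derivation of (15), we obtain (15) with $v^k$ in place of $m^k$. Take $F=f$ there and insert the last display. Each $v^t$ occurs in at most $q$ of the inner sums, so the total coefficient of $\mathbb E\|v^t\|^2$ is at most $4qL^2\eta^2/b+L\eta-1\le0$. This proves (11).

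The condition $\phi>0$ says that $L\eta+6qL^2\eta^2/b<1$, so (11) applies. Since $\phi\le\eta/2$, the right side of (12) is at least $6\Delta/(\eta K)+9\theta+9L^2d\delta^2$. This dominates the right side of (11), which proves (12). ∎

### C.2 Proof of Corollary 3

Both choices give $L\eta+4qL^2\eta^2/b\le\frac12$ and $(9+4q/b)L^2d\delta^2\le13/K$. Also $\sigma_B^2\le\sigma^2/K$ in (a), and $\sigma_B^2\le\sigma^2\sqrt B/K$ in (b). The two rates follow from (11).

The number of queries is at most $2dB(K/q+1)+4dbK$. In (a) this is $\mathcal O(dK\sqrt B)$, and $K=\lceil C'/\epsilon\rceil$ suffices. In (b) it is at most $8dK$. There $\sqrt B/K\le\min\{\sqrt n/K,\,2K^{-2/3}\}$, so $K=\lceil\min\{C'\sqrt n/\epsilon,\,(2C'/\epsilon)^{3/2}\}\rceil$ suffices. ∎
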